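\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\la}{\lambda}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\Pf}{Pf}

\title{\textsc{A Cutoff for High Powers of Quaternionic\\ and Complex Ginibre Eigenvalues}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $M$-th powers of the eigenvalues of an $N\times N$ Ginibre matrix form a set of independent points with uniform arguments once $M$ exceeds $N$ in the complex case, or $2N$ in the quaternionic case. We ask how large $M$ must be for the same law to hold approximately, in total variation. We prove that there is a cutoff at $M=\sqrt{2N\log N}$ in the quaternionic case and at $M=\sqrt{N\log N}$ in the complex case. We find its window and its limit profile, and show that the likelihood ratio is asymptotically log-normal inside the window.

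We also determine two other thresholds. If the moduli are discarded, the arguments are asymptotically independent and uniform if and only if $M/\sqrt N\to\infty$. The exact identity in the quaternionic case holds if and only if $M\geq 2N+1$.
\end{abstract}

\tableofcontents

\section{Introduction}

Rains \cite{Rains1} discovered in 1997 that the eigenvalues of a Haar unitary matrix lose their repulsion entirely when they are raised to a high enough power. Hough, Krishnapur, Peres and Vir\'ag \cite{HKPV} found the same phenomenon in the complex Ginibre ensemble, and Dubach \cite{Dub2} in the quaternionic Ginibre ensemble (QGE). These results are algebraic identities. The power they require comes from the degree of a trigonometric polynomial, and is proportional to the size of the matrix. They do not say at which power the repulsion stops being detectable. This note answers that question for the two Ginibre ensembles.

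\subsection{The two ensembles and their powers}

Let $\mu$ be the standard complex Gaussian measure. By \cite{Gin}, the unscaled eigenvalues $\la_1,\dots,\la_N$ have a density with respect to $\mu^{N}$ proportional to
\[
\prod_{i<j}|\la_i-\la_j|^2\qquad\text{or}\qquad \prod_{i<j}|\la_i-\la_j|^2\prod_{i\leq j}|\la_i-\overline{\la}_j|^2
\]
in the complex and quaternionic cases respectively. In the second case the complex spectrum consists of $N$ conjugate pairs, and one point has been picked at random in each pair. To treat the two cases together we set
\[
b=1\ \text{(complex)},\qquad b=2\ \text{(quaternionic)},\qquad n=bN.
\]

We record the power $\la^M$ by the coordinates $x=(t,\theta)=(|\la|^2,M\arg\la)\in\R_+\times\R/2\pi\mathbb Z$. Let $P$ be the law of the unordered set $\{x_1,\dots,x_N\}$. Let $Q$ be the law of $\{(\gamma_{bk},\theta_k)\}_{k=1}^N$, where all variables are independent, $\gamma_\alpha$ is a gamma variable of parameter $\alpha$, and the $\theta_k$ are uniform. By the theorems of Kostlan \cite{Kos} and Rider \cite{Rid}, the moduli have the same law under $P$ and $Q$. Thus $\dd P/\dd Q$ is the conditional density of the arguments given the moduli. We study
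\[
d_N(M)=\sup_A|P(A)-Q(A)|.
\]
In the quaternionic case both laws are invariant under a change of sign of any one $\theta_k$, so the distance is the same for the sets of $N$ conjugate pairs. We write $d_N^{\arg}(M)$ for the distance between the laws of $\{\theta_1,\dots,\theta_N\}$ under $P$ and $Q$. Multiplying all angles by a positive integer preserves $Q$, so that
\begin{equation}\label{mult}
d_N(kM)\leq d_N(M),\qquad d_N^{\arg}(kM)\leq d^{\arg}_N(M).
\end{equation}

\subsection{Old and new results}

The table lists three thresholds. The last three rows are limits as $N\to\infty$. In the profile, $s\in\R$ is fixed and
\begin{equation}\label{window}
M^2=bN\big(\log N-2\log\log N+s+o(1)\big).
\end{equation}

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\cline{2-3}
\multicolumn{1}{c|}{} & Complex Ginibre Ensemble & Quaternionic Ginibre Ensemble\\
\hline
$d_N(M)=0$ & if $M\geq N$ & if and only if $M\geq 2N+1$\\
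 & (\cite{HKPV}) & (\cite{Dub2} and Proposition \ref{exact})\\
\hline
Cutoff of $d_N$ & $M\sim\sqrt{N\log N}$ & $M\sim\sqrt{2N\log N}$\\
 & (Theorem \ref{main}) & (Theorem \ref{main})\\
\hline
Profile of $d_N$ & $\erf\big((128\pi e^{s})^{-1/4}\big)$ & $\erf\big((256\pi e^{s})^{-1/4}\big)$\\
 & (Theorem \ref{main}) & (Theorem \ref{main})\\
\hline
$d_N^{\arg}(M)\to0$ & if and only if $M/\sqrt N\to\infty$ & if and only if $M/\sqrt N\to\infty$\\
 & (Theorem \ref{args}) & (Theorem \ref{args})\\
\hline
\end{tabular}
\end{center}

\begin{itemize}
\item The main result is Theorem \ref{main}. It states that, uniformly in $M\geq1$,
\begin{equation}\label{sigma}
d_N(M)=\erf\Big(\frac{\sigma}{\sqrt8}\Big)+o(1),\qquad\text{where}\quad \sigma^2=\frac{n^{3/2}}{b\sqrt{2\pi}\,M^2}\,e^{-M^2/2n}.
\end{equation}
The distance therefore falls from $1$ to $0$ in a window of width $\sqrt{N/\log N}$. Above this window, every event has asymptotically the same probability under $P$ and $Q$. Below it, an explicit statistic tells them apart. The error function is familiar from cutoffs of random walks \cite{DGM}.

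\item Theorem \ref{args} shows that the factor $\sqrt{\log N}$ is due to the moduli. For $M\gg\sqrt N$ below the cutoff, the arguments look independent, but their dependence is detected once we know which points have nearly the same modulus.

\item Proposition \ref{exact} makes a small correction to \cite[Theorem 2.8]{Dub2}, which is stated for $M\geq 2N$. The identity fails at $M=2N$.

\item The closest earlier work on lower powers consists of the exact decompositions into independent blocks found by Rains \cite{Rains2} for compact groups and by Dubach \cite{Dub1} for the complex Ginibre ensemble. Powers of order $\sqrt{N\log N}$ also occur in the work of Seleznova and D\"ornemann \cite{SD} on traces and singular values of powers of Ginibre matrices. We know of no earlier asymptotic result on $d_N$ or $d_N^{\arg}$.

\item The proof expands $P$ as a signed sum of product measures, starting in the quaternionic case from the Pfaffian formula of \cite{Dub2}. At the cutoff, the absolute values of the coefficients have a divergent sum, and we must use the fact that the points carry no labels. The general effect of forgetting labels on statistical distances is studied in \cite{HNW}. Obtaining a log-normal limit from an orthogonal expansion, one degree at a time, is a classical method \cite{DM,Jan}. No result of these three papers is used below.
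\end{itemize}

\section{Exact formulas}

A measure on $k$-point sets will be described by its symmetric density with respect to $\frac1{k!}\prod_l \dd t_l\,\dd\theta_l/2\pi$. The \emph{superposition} of functions $f_1,\dots,f_k$ is the image of $f_1\otimes\dots\otimes f_k$ when the labels are forgotten. Its density is the permanent $\per(f_i(x_j))$. We write $\|\cdot\|$ for the total variation norm, so that $d_N(M)=\frac12\|P-Q\|$. Forgetting labels does not increase this norm. Finally, $p_\alpha(t)=t^{\alpha-1}e^{-t}/\Gamma(\alpha)$ is the density of $\gamma_\alpha$.

\subsection{Diagrams}

Let $M\geq3$. A \emph{diagram} $D$ is a set of $N$ edges on the sites $1,\dots,n$, of the following kind. Each edge $e$ has a frequency $m_e\in\{0,1,2,\dots\}$, a parameter $\alpha_e$ and an angular factor $\chi_e$.

\begin{itemize}
\item In the complex case, $D$ is the set of pairs $e=(i,j)=(i,\pi(i))$ of a permutation $\pi$ that preserves residues modulo $M$, and $\sgn D$ is its signature. We set
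\[
m_e=|i-j|/M,\qquad\alpha_e=\tfrac{i+j}2,\qquad\chi_e(\theta)=e^{\ii(i-j)\theta/M},\qquad \eta_i=\sqrt{\Gamma(i)}.
\]
\item In the quaternionic case, $D$ is a perfect matching whose edges $e=(i,j)$, $i<j$, satisfy $j=i+m_eM\pm1$, and $\sgn D$ is $-1$ to the number of crossings. With the same sign $\pm$, we set
\[
\alpha_e=\tfrac{i+j+1}2,\qquad\chi_e(\theta)=\pm\cos(m_e\theta),\qquad \eta_i=(2\pi)^{-1/4}2^{i/2}\,\Gamma\big(\tfrac{i+1}2\big).
\]
The duplication formula gives $\eta_{\alpha-1}\eta_\alpha=\Gamma(\alpha)$.
\end{itemize}
In both cases let $a_e=\Gamma(\alpha_e)/(\eta_i\eta_j)$.

An edge is \emph{short} if $m_e=0$ and \emph{long} otherwise. A short edge has $a_e=1$ and $\chi_e=1$, and it covers the $b$ consecutive sites ending at $\alpha_e$. A diagram is determined by its long edges. Their number is its \emph{degree}.

\begin{proposition}\label{expansion}
For $M\geq 3$, the law $P$ is the sum over all diagrams $D$ of the superposition of the functions $a_e\,p_{\alpha_e}(t)\chi_e(\theta)$, $e\in D$, multiplied by $\sgn D$. The only diagram of degree $0$ contributes $Q$.
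\end{proposition}

\begin{proof}
Let $g$ be bounded, with $g(\bar z)=g(z)$ if $b=2$. By Andr\'eief's identity and by \cite[Corollary 2.5]{Dub2} respectively, $\prod_k\Gamma(bk)\cdot\E\prod_k g(\la_k)$ equals
\[
\det\Big(\int z^{i-1}\bar z^{j-1}g\,\dd\mu\Big)_{i,j=1}^n\qquad\text{or}\qquad \Pf\Big(\int(z^i\bar z^{j-1}-z^{i-1}\bar z^j)g\,\dd\mu\Big)_{i,j=1}^n.
\]
Take $g$ to be a function of $(t,\theta)$. The entry $(i,j)$, with $i<j$ if $b=2$, then vanishes unless $e=(i,j)$ satisfies the congruence above. In that case it equals $\Gamma(\alpha_e)\int p_{\alpha_e}\chi_e\,g$. Expand the determinant or the Pfaffian, and note that $\prod_{(i,j)\in D}\eta_i\eta_j=\prod_k\Gamma(bk)$. By polarization, these product statistics determine the measure. For $b=2$ we use here that both sides are even in each angle.
\end{proof}

\subsection{Exact independence}

\begin{proposition}\label{exact}
In the quaternionic case, $P=Q$ if and only if $M\geq2N+1$.
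\end{proposition}

\begin{proof}
If $M\geq2N+1$ there is no long edge, which is the argument of \cite{Dub2}. Let $3\leq M\leq2N$. For even $M$, take the diagram whose only long edge is $(1,M)$. For odd $M$, take the one whose long edges are $(1,M)$ and $(2,M+1)$. It is the unique diagram of its degree that minimizes the sum of $\alpha_e$ over long edges. Terms with different multisets $\{(\alpha_e,m_e)\}$ are linearly independent, so this term is not cancelled and $P\neq Q$.

The case $M\leq2\leq N$ follows from the case $M=4$ by \eqref{mult}. If $N=1$, then $2\arg\la_1$ has density proportional to $1-\cos\theta$.
\end{proof}

\subsection{Free edges and clusters}

Let $e$ be a long edge with lower endpoint $i$. We call $i$ its \emph{foot} and $i+m_eM$ its \emph{head}. These are its two \emph{anchors}, and each endpoint is within distance $1$ of an anchor. Its \emph{centre} is $u_e=i+m_eM/2$, so that
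\[
\alpha_e\in\{u_e,u_e+1\},\qquad M/2<u_e\leq n+1-M/2.
\]
At most two edges have a given foot and frequency.

Two long edges are \emph{neighbours} if an anchor of one is within distance $2$ of an anchor of the other. The connected components for this relation are the \emph{clusters} of the diagram. A long edge is \emph{free} if its head is at most $n-1$ and is at distance at least $3$ from the anchors of all other long edges. This depends only on its cluster. A cluster is \emph{light} if it contains a free edge or an edge with head at least $n$. Every cluster of size one is light. In the complex case every head is shared by two edges, so no edge is free.

Free edges produce a cancellation in the Pfaffian. Let $e$ be free, with foot $i$ and head $i'$. No other long edge ends in $\{i'-1,i',i'+1\}$, so the diagram contains
\[
\text{either}\quad (i,i'-1),\ (i',i'+1)\qquad\text{or}\quad (i,i'+1),\ (i'-1,i').
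\]
We call the short edge in this pair the \emph{companion} of $e$. Passing from the first option to the second preserves anchors and crossings, and changes the sign of $\chi_e$. It raises $\alpha_e$ by one and lowers the parameter of the companion by one. It therefore multiplies the labelled term by $-t/y$, where $t$ and $y$ are the radial variables of $e$ and of its companion. The moves for different free edges involve disjoint sites.

Call a diagram \emph{reduced} if all its free edges take the first option. We have shown that
\begin{equation}\label{reduced}
P=\sum_{D\text{ reduced}}T_D,
\end{equation}
where $T_D$ is the term of Proposition \ref{expansion} with a factor $1-t/y$ inserted for each free edge before the labels are forgotten. From now on all diagrams are reduced. A sum over clusters runs over the sets of edges that occur as a cluster of some reduced diagram.

\section{Forgetting the labels}

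In this section $N$ is large, $M\leq n$, and $M^2/n$ exceeds a large constant. The letter $C$ denotes constants independent of $N$, $M$ and the diagram. The facts we need about gamma densities are in the Appendix.

\subsection{Weights of clusters}

For a long edge $e$ and a diagram $D$, put
\[
a=e^{-M^2/8n},\qquad r_e=\frac{m_e^2\,n}{u_e}\geq1,\qquad \bar a_e=a^{(1+r_e)/2},\qquad R(D)=\sum_{e\text{ long}}r_e.
\]
Fact \ref{weights} gives $a_e\leq a^{r_e}e^{Cr_e}$. Since $a$ is small, any further loss $e^{Cr_e}$ can be absorbed: for a suitable constant $K$ we have $e^{Cr_e}a_e\leq K\bar a_e$. We define
\[
w_e=K\bar a_e\,M/n\quad\text{if $e$ is free},\qquad w_e=K\bar a_e\quad\text{otherwise}.
\]
The weight $w$ of a cluster or a diagram is the product of $w_e$ over its long edges. We will increase $K$ finitely many times, and later constants may depend on it.

By Fact \ref{gamma}(iv), a free edge with head $i'$ satisfies $\E|1-\gamma_{u_e}/\gamma_{i'+1}|\leq Cm_eM/u_e\leq Cr_eM/n$. Hence
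\begin{equation}\label{trivial}
e^{R(D)}\|T_D\|\leq w(D).
\end{equation}

\begin{lemma}\label{clusters}
For $c\geq1$, the clusters of size $c$ that contain a given edge $e$ have total weight at most $K\bar a_e(Ca)^{c-1}$. All clusters of size $c$ have total weight at most $(Ca)^cn^2/M^2$, and the light ones at most $(Ca)^cn/M$.
\end{lemma}

\begin{proof}
Since $r_e-1\geq m_e^2-1+(n-u_e)/n$, we have
\begin{equation}\label{abar}
\bar a_e\leq a^{(1+m_e^2)/2}\,e^{-M^2(n-u_e)/16n^2},\qquad\text{and so}\qquad\sum_e\bar a_e\leq Ca\,n^2/M^2.
\end{equation}
An edge has a bounded number of possible neighbours of each frequency, so their weights sum to at most $Ca$. Every cluster has a spanning tree, and there are at most $4^{c-1}$ rooted plane trees with $c$ vertices. This gives the first two bounds.

For the third, root the tree at a free edge, which gains a factor $M/n$, or at an edge with head at least $n$. There are boundedly many of the latter for each frequency.
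\end{proof}

A diagram is determined by its clusters. So for any nonnegative function $\phi$ of clusters,
\begin{equation}\label{expo}
\sum_D\ \prod_{\K\text{ cluster of }D}\phi(\K)\leq\exp\sum_\K\phi(\K).
\end{equation}

\subsection{The arguments alone}

A point with an oscillating angular factor is hard to see among points with uniform angles. The next fact quantifies this.

\begin{fact}\label{hide}
Suppose that $f_1,\dots,f_d$ have mean zero in $\theta$ for every $t$, and that $f_{d+1},\dots,f_k$ do not depend on $\theta$. Let $g(t)>0$ be a probability density. With respect to the law of $k$ i.i.d.\ points of density $g$, the superposition of the $f_l$ has a density whose $L^2$ norm is at most
\[
\binom kd^{-1/2}\prod_{l=1}^k\Big(\int|f_l|^2/g\Big)^{1/2}.
\]
\end{fact}

Indeed, this density is the average of $\bigotimes_l(f_l/g)$ over permutations. Group the permutations by the set of variables given to $f_1,\dots,f_d$. The result is an average of $\binom kd$ orthogonal functions, each of norm at most the product above.

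To combine such gains with \eqref{expo}, we use the random variable $X_B=\min(1,\gamma_1/B)$. Restricting to the event $\gamma_1\geq d$ shows that
\begin{equation}\label{XB}
\min(1,d/B)^{d/2}\leq e^d\,\E X_B^{d/2}.
\end{equation}

\begin{theorem}\label{args}
In both ensembles, and for any sequence $M=M_N\geq1$, we have $d_N^{\arg}(M)\to0$ if and only if $M/\sqrt N\to\infty$.
\end{theorem}

\begin{proof}
If $M>n$ there is no long edge and $P=Q$. Suppose next that $M$ satisfies the assumptions of this section. Let $L$ be the density of the set of angles with respect to the i.i.d.\ uniform law. Integrate out the moduli in \eqref{reduced}. By Fact \ref{hide}, a diagram of degree $d$ contributes a function of $L^2$ norm at most $w(D)\binom Nd^{-1/2}\leq w(D)(d/N)^{d/2}$.

Now use \eqref{XB} with $B=N$, absorb $e^d$ into $K$, and apply \eqref{expo} and Lemma \ref{clusters}. A cluster that is not light has at least two edges, so
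\[
\|L-1\|_2\leq\E\exp\Big(Ca\frac nM\sqrt{X_N}+Ca^2\frac{n^2}{M^2}X_N\Big)-1\leq\E e^{Ca(1+\gamma_1)}-1\leq Ca.
\]
This tends to zero if $M/\sqrt N\to\infty$.

Conversely, suppose that $M=O(\sqrt N)$ along a subsequence. By \eqref{mult} we may replace $M$ by an even multiple for which $M^2/n$ is bounded, but large enough that $\|L-1\|_2\leq1$.

If $b=1$, let $F=N^{-1}|\sum_k e^{\ii\theta_k}|^2$. Only the transpositions $(i\ \ i+M)$ contribute to $\E_PF-\E_QF$, and each contributes $-a_e^2/N$. If $b=2$, let $F=N^{-1/2}\sum_k\cos\theta_k$. Only the diagrams with a single long edge of frequency one contribute, and all contributions are negative. There is one for each odd foot $i\leq n-M-1$, equal to
\[
-\frac{a_e}{2\sqrt N}\,\E\Big(1-\frac{\gamma_{i+M/2}}{\gamma_{i+M+1}}\Big)=-\frac{a_eM}{4\sqrt N\,(i+M)}.
\]
By Fact \ref{weights}, $a_e$ is bounded below for $i>n/2$. In both cases $|\E_PF-\E_QF|$ is therefore bounded below, while $\E_QF^4\leq C$. H\"older's inequality gives
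\[
|\E_PF-\E_QF|\leq\|L-1\|_1^{1/2}\|L-1\|_2^{1/2}\|F\|_4,
\]
so $\|L-1\|_1$ is bounded below.
\end{proof}

\subsection{Large diagrams}

From here until Section \ref{profile} we assume that
\begin{equation}\label{range}
\tfrac15\,n\log n\leq M^2\leq10\,n\log n,
\end{equation}
and all estimates are uniform in this range. In particular $a\leq n^{-1/40}$ and $\sigma^2\asymp a^4\sqrt n/\log n$. A diagram is \emph{small} if $R(D)\leq n^{0.45}$, and \emph{large} otherwise.

When the moduli are kept, a point can only hide among points of similar modulus. For large diagrams it is enough to use $n^{1/3}$ of them.

\begin{lemma}\label{large}
If $\sigma$ stays bounded, then $\sum_{D\text{ large}}\|T_D\|\to0$.
\end{lemma}

\begin{proof}
Let $B=\lfloor n^{1/3}\rfloor$, and cut $\R_+$ into the intervals $J=(lB,(l+1)B]$. Given $D$, let $d_J$ be the number of non-free long edges with centre in $J$. Let $s_J\leq B$ be the number of short edges with parameter in $J$ that are not companions.

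Suppose that $d_J\geq1$, so that $J\subset[M/4,n]$. Apply Fact \ref{hide} to the functions $p_{\alpha_e}\chi_e$ of these $d_J+s_J$ edges, with $g=p_\kappa$ for some $\kappa\in J$. By Fact \ref{gamma}(i), their superposition has total variation norm at most
\[
\binom{d_J+s_J}{d_J}^{-1/2}\exp\big(C(d_J+B)B^2/\kappa\big).
\]
The exponent is at most $Cd_Jn/\kappa\leq C\sum r_e$, where the sum is over these $d_J$ long edges.

Let $z_J$ count the sites of $J$ that belong to a long edge or to a companion, so that $\sum_Jz_J\leq4R(D)$. If $s_J\geq B/4$, the binomial coefficient is at least $4^{-d_J}\max(1,B/d_J)^{d_J}$. Otherwise $z_J\geq B-2s_J-1\geq B/3$, and $\max(1,B/d_J)^{d_J}\leq e^B\leq e^{3z_J}$. In both cases \eqref{XB} yields
\[
\binom{d_J+s_J}{d_J}^{-1/2}\leq C^{d_J+z_J}\,\E X_B^{d_J/2}.
\]
Take an independent copy $X(J)$ of $X_B$ for each of the at most $n/B$ intervals contained in $[1,n]$. Write $X(e)=X(J)$ when $u_e\in J$. Multiply the above bounds over $J$, and treat the free edges as in \eqref{trivial}. After increasing $K$, we obtain
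\[
e^{R(D)}\|T_D\|\leq w(D)\ \E\prod_{e\text{ long, not free}}\sqrt{X(e)}.
\]

We sum over $D$ by \eqref{expo}. Light clusters contribute at most $Ca\sqrt n$ to the exponent. Any other cluster has at least two edges, none of them free, so that $\prod_e\sqrt{X(e)}\leq\sum_eX(e)$. By Lemma \ref{clusters} and \eqref{abar}, these clusters contribute at most $Ca^2B\sum_JX(J)$. Since $BX_B\leq\gamma_1$,
\[
\sum_De^{R(D)}\|T_D\|\leq\exp\big(Ca\sqrt n+Ca^2n^{2/3}\big).
\]
If $\sigma$ is bounded then $a\leq n^{-1/8+o(1)}$, and the exponent is at most $n^{5/12+o(1)}$. The lemma follows because $5/12<0.45$.
\end{proof}

\subsection{Small diagrams}

For small diagrams we use the norm $\|T\|_Q=\|\dd T/\dd Q\|_{L^2(Q)}$, which dominates $\|T\|$. Fix a degree $d$, and split the radial variables into $\bt\in\R_+^d$ and $\by\in\R_+^{N-d}$. The density of $Q$ is
\begin{equation}\label{q}
q(\bt,\by)=\sum_\bk p_\bk(\bt)\,q_\bk(\by),\qquad p_\bk(\bt)=\prod_{s=1}^dp_{k_s}(t_s).
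\end{equation}
Here $\bk$ runs over the $d$-tuples of distinct labels in $\{b,2b,\dots,n\}$, and $q_\bk$ is the superposition of the $p_k$ for the remaining labels. We set
\[
\|f\|_\bt^2=\frac1{(N-d)!}\int\frac{|f(\bt,\by)|^2}{q(\bt,\by)}\,\dd\by,\qquad \rho_d(\bt)=\|q\|_\bt^2=\sum_\bk p_\bk(\bt).
\]
The function $\rho_d$ is the $d$-point correlation function of $Q$. It is at most $1$, since $\sum_{k\geq1}p_k=1$.

Let $D$ have long edges $e_1,\dots,e_d$, and write $u_s$ for $u_{e_s}$, and so on. Let $f_D(\bt,\by)$ be the superposition in $\by$ of the densities of its short edges, the density of the companion of $e_s$ being multiplied by $1-t_s/y$. Put
\[
F_D(\bt,\by)=f_D(\bt,\by)\prod_sa_s\,p_{\alpha_s}(t_s).
\]
The density of $T_D$ is the sum of $\sgn D\cdot F_D\prod_s\chi_s(\theta_s)$ over all ways of assigning $d$ distinct points to $e_1,\dots,e_d$.

The next lemma is the main estimate. The endpoints of a long edge are many standard deviations away from the modulus of its point, so it would be costly to use one of them as the label of that point. We give the point a label near its centre, and shift all the labels in between by a small amount.

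\begin{lemma}\label{shift}
Let $D$ be small, and let $Z(\bt)$ be the sum of $p_\bk(\bt)$ over the tuples with $|k_s-u_s|\leq M$ for all $s$. Then
\begin{equation}\label{sharp}
\|f_D\|_\bt\leq Z(\bt)^{-1/2}\,e^{CdR(D)M/n}\prod_{e_s\text{ free}}\frac{Cr_sM}{n}\Big(1+\frac{|t_s-u_s|}{\sqrt n}\Big).
\end{equation}
Consequently, if $K$ is large enough,
\begin{equation}\label{envelope}
\|F_D\|_\bt\leq w(D)\prod_{s=1}^dn^{-1/2}e^{-2|t_s-u_s|/\sqrt n}.
\end{equation}
\end{lemma}

\begin{proof}
Since $D$ is small, $d\leq n^{0.45}$ and $u_s\geq m_s^2n^{0.55}$. Hence $d=o(\sqrt n)$ and $m_sM=o(u_s)$.

Keep only the tuples counted by $Z$ in \eqref{q}. By convexity of $x\mapsto1/x$,
\[
\|f_D\|_\bt^2\leq Z(\bt)^{-1}\max_\bk\frac1{(N-d)!}\int\frac{f_D^2}{q_\bk}\,\dd\by,
\]
where the maximum is over these tuples. Fix one of them. Let $\beta_1<\dots<\beta_{N-d}$ be the parameters of the short edges, and let $f_l$ be the corresponding factors of $f_D$. Let $\kappa_1<\dots<\kappa_{N-d}$ be the labels outside $\bk$. By the Cauchy--Schwarz inequality, $\per(f_l)^2/\per(p_{\kappa_l})\leq\per(f_l^2/p_{\kappa_l})$. So the normalized integral is at most $\prod_l\int f_l^2/p_{\kappa_l}$.

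Counting the sites up to $\beta_l$ and the labels up to $\kappa_l$ gives
\[
\beta_l=bl+\frac b2\sum_s\#\{\text{endpoints of $e_s$ below }\beta_l\},\qquad \kappa_l=bl+b\sum_s\mathbf 1_{k_s<\kappa_l}.
\]
In particular $|\beta_l-\kappa_l|\leq bd\leq M/4$. It follows that the two terms of index $s$ agree unless $|\beta_l-u_s|\leq3m_sM$. Therefore
\[
\sum_l\frac{(\beta_l-\kappa_l)^2}{\beta_l}\leq Cd\sum_s\frac{m_sM}{u_s}\leq Cd\,R(D)\frac Mn.
\]
Moreover, $\beta_l\neq\kappa_l$ forces $\beta_l\geq n^{0.55}/2$, so Fact \ref{gamma}(i) applies and gives the exponential in \eqref{sharp}.

If the $l$-th short edge is the companion of $e_s$, the same fact shows that $\int f_l^2/p_{\kappa_l}$ has the extra factor $\E(1-t_s/\gamma_\xi)^2$, where $\xi=2\beta_l-\kappa_l\in[u_s,u_s+m_sM]$. By Fact \ref{gamma}(iv) this factor is at most $C(|t_s-u_s|+m_sM)^2/u_s^2$. This proves \eqref{sharp}.

To bound $Z$ from below, choose each $k_s$ within $\sqrt n$ of $\alpha_s$, on the side given by Fact \ref{gamma}(ii). These labels are in $[1,n]$ because $M\gg\sqrt n$. At least $\sqrt n/4$ of them differ from the labels already chosen. Thus
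\[
Z(\bt)\geq\prod_se^{-Cr_s}\sqrt n\,p_{\alpha_s}(t_s).
\]
Insert this in \eqref{sharp} and use $dM/n\leq1$. By Fact \ref{gamma}(iii), $p_{\alpha_s}(t)^{1/2}\leq Cr_sn^{-1/4}e^{-3|t-u_s|/\sqrt n}$, and \eqref{envelope} follows.
\end{proof}

We now sum over diagrams. For a function $v$ of $d$ real variables, let $[v]$ be its sum over the $d!$ permutations of the variables, and let $|[v]|^2=\frac1{d!}\int[v]^2$. If $v$ has $c$ variables and $v'$ has $d-c$, the triangle inequality gives
\begin{equation}\label{create}
|[v\otimes v']|\leq d^{c/2}\,\|v\|_2\,|[v']|.
\end{equation}
Put $\psi_u(t)=n^{-1/2}e^{-|t-u|/\sqrt n}$. Terms that assign different sets of points to the long edges are orthogonal for $\|\cdot\|_Q$, because each $\chi_s$ has mean zero. For a fixed set of points we use the triangle inequality for $\|\cdot\|_\bt$ and \eqref{envelope}. For any family $\mathcal D$ of small diagrams of degree $d$, this gives
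\begin{equation}\label{fock}
\Big\|\sum_{D\in\mathcal D}T_D\Big\|_Q\leq\Big|\Big[\sum_{D\in\mathcal D}w(D)\,\psi_{u_1}\otimes\dots\otimes\psi_{u_d}\Big]\Big|.
\end{equation}

Define the symmetric kernels
\[
v_c=\frac1{c!}\sum_{|\K|=c}w(\K)\Big[\bigotimes_{e\in\K}\psi_{u_e}\Big].
\]
On the right of \eqref{fock}, the diagrams with $j_c$ clusters of size $c$ for each $c$ contribute at most $[\bigotimes_cv_c^{\otimes j_c}]/\prod_cj_c!$ pointwise. By \eqref{abar} we have $\sum_e\bar a_e\psi_{u_e}\leq Ca$. Lemma \ref{clusters} then gives
\begin{equation}\label{vc}
\|v_c\|_\infty\leq(Ca)^cn^{-(c-1)/2},\qquad\|v_c\|_1\leq(Ca)^c\frac{n^2}{M^2},\qquad\sup_t\int v_2(t,t')\,\dd t'\leq Ca^2.
\end{equation}
Clusters of size one are light, so we also have $\|v_1\|_\infty\leq CaM/n$ and $\|v_1\|_1\leq Can/M$. From $\|v\|_2^2\leq\|v\|_\infty\|v\|_1$ we conclude that
\begin{equation}\label{vc2}
\|v_1\|_2\leq Ca,\qquad\|v_c\|_2\leq C\sigma\,(Can^{-1/4})^{c-2}\quad(c\geq2).
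\end{equation}

Let $P_d$ be the sum of $T_D$ over the small diagrams of degree $d$.

\begin{lemma}\label{tail}
If $\sigma$ stays bounded, then $\|P_d\|_Q\leq C2^{-d}$ for all $d$, where $C$ depends on the bound for $\sigma$.
\end{lemma}

\begin{proof}
We may assume $1\leq d\leq n^{0.45}$. Replacing $K$ by $4K$ in \eqref{fock} and using \eqref{create}, we get
\[
4^d\|P_d\|_Q\leq\exp\Big(\sum_{c\neq2}d^{c/2}\|v_c\|_2\Big)\,\sup_j\frac{|[v_2^{\otimes j}]|}{j!}.
\]
By \eqref{vc2} the exponent is at most $Cad$.

View $v_2$ as a symmetric operator, with eigenvalues $\nu_l$. By \eqref{vc} and Schur's test, $|\nu_l|\leq Ca^2$. Expanding in an orthonormal eigenbasis gives
\[
\sum_j\frac{|[v_2^{\otimes j}]|^2}{j!^2}=\prod_l\sum_j\binom{2j}j\nu_l^{2j}=\prod_l(1-4\nu_l^2)^{-1/2}\leq e^{C\|v_2\|_2^2}\leq e^{C\sigma^2}.\qedhere
\]
\end{proof}

\section{The cutoff}

It remains to identify $P_d$ for each fixed $d$. We will see that it is asymptotically a Hermite polynomial in one quadratic statistic.

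\subsection{A quadratic statistic}

Let $I$ be the set of integers $i\equiv1\pmod b$ with $n/2<i\leq n-M-b$. Let $\omega(\theta,\theta')$ be $2\cos(\theta-\theta')$ if $b=1$, and $2\cos\theta\cos\theta'$ if $b=2$. Define
\[
h(x,x')=-b^2\,\omega(\theta,\theta')\sum_{u\in I+M/2}e^{-M^2/4u}\,p_u(t)\,p_u(t').
\]
Let $U_j$ be the sum, over all sets of $j$ disjoint pairs of points, of the product of $h$ over these pairs. Thus $U_0=1$ and $U_1=\sum_{k<l}h(x_k,x_l)$.

Note that $p_k(t)$ is the probability that a Poisson variable of mean $t$ equals $k-1$. Hence, for fixed $d$,
\begin{equation}\label{rho}
\rho_d(\bt)\to b^{-d}\qquad\text{uniformly for }\bt\in[n/4,\,n-M/4]^d,
\end{equation}
and this remains true if the sum defining $\rho_d$ is restricted to $|k_s-t_s|\leq M/4$. Indeed, Chebyshev's inequality handles the restriction, and tuples with a repeated label account for $O(n^{-1/2})$.

\begin{lemma}\label{wick}
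Assume \eqref{range}. Under $Q$, the joint moments of the variables $j!\,U_j/\sigma^j$ converge to those of $H_j(\zeta)$, where $\zeta$ is a standard real Gaussian and $H_j$ is the monic Hermite polynomial for its law.
\end{lemma}

\begin{proof}
The mean of $\omega^2$ is $2/b$, so
\[
\frac1{2b^2}\iint h^2=b\sum_{u,u'\in I+M/2}e^{-M^2/4u-M^2/4u'}\Big(\int p_up_{u'}\Big)^2.
\]
By Fact \ref{gamma}(iii), $\int p_up_{u'}\leq Cn^{-1/2}e^{-|u-u'|/\sqrt n}$. By the same fact, this integral is asymptotic to $(4\pi n)^{-1/2}e^{-(u-u')^2/4n}$ when $u\sim n$ and $u-u'=O(\sqrt n)$. The factor $e^{-M^2/4u}$ varies on the scale $n/\log n$, which is much larger than $M$ and much smaller than $n$. Therefore
\begin{equation}\label{variance}
\frac1{2b^2}\iint h^2\sim\frac1{b\sqrt{8\pi n}}\int_{n/2}^ne^{-M^2/2u}\,\dd u\sim\frac1{b\sqrt{8\pi n}}\cdot\frac{2n^2}{M^2}\,e^{-M^2/2n}=\sigma^2.
\end{equation}
The region where $t$ or $t'$ is outside $[n/4,n-M/4]$ contributes only $O(a^4)=o(\sigma^2)$.

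Expand a joint moment according to which points coincide. Each term is the integral, against a correlation function, of a product of $h$ over the edges of a multigraph. It vanishes if some vertex has degree one, since $\omega$ has mean zero in each variable. Otherwise a connected component with $k$ vertices has $l\geq k$ edges. We have $|h|\leq Cv_2$ by Fact \ref{gamma}(iii), and the correlation functions are at most $1$. Integrating along a spanning tree and using \eqref{vc}, we bound the contribution of the component, divided by $\sigma^l$, by
\[
Cn\cdot n^{-(l-k+1)/2}(a^2/\sigma)^l\leq C\sqrt n\,\big(n^{-1/4}\sqrt{\log n}\big)^l.
\]
This tends to zero if $l\geq3$.

The only other component is a double edge. By \eqref{rho} and \eqref{variance}, each double edge contributes a factor $\sigma^2(1+o(1))$. The limit is thus the number of pairings of the factors $h$ in which no two factors of the same $U_j$ are paired. This is Wick's formula for the Hermite polynomials.
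\end{proof}

\subsection{Diagrams of fixed degree}

\begin{lemma}\label{fixed}
Assume \eqref{range}, and put $U_{d/2}=0$ for odd $d$. For each fixed $d$,
\[
\|P_d-U_{d/2}\,Q\|_Q=o\big((1+\sigma)^{d/2}\big).
\]
\end{lemma}

\begin{proof}
Call a cluster \emph{principal} if it is not light and consists of two edges of frequency one with feet above $n/2$. Any other cluster of size two is light or has an edge with $r_e\geq3/2$. By Lemma \ref{clusters}, these have total weight at most
\[
Ca^2n/M+Ca^{9/4}n=o(a^2n^2/M^2).
\]
Their part of $v_2$ therefore has $L^2$ norm $o(\sigma)$. By \eqref{create}, \eqref{fock} and \eqref{vc2}, the diagrams with a non-principal cluster contribute $o((1+\sigma)^{d/2})$. This settles the case of odd $d$. From now on $d=2j$ and all clusters are principal. Such diagrams are small, since $R(D)\leq2d$.

\medskip
\emph{Signs.} If $b=1$, a principal cluster is a transposition $(i\ \ i+M)$ with $i\in I$, and its sign is $-1$.

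Let $b=2$. The edge with the higher head is not free, so the two heads are within distance $2$, and so are the two feet. The feet cannot differ by $2$: the site between them would be an endpoint of a third edge of the cluster. So they are $i$ and $i+1$. With $i'=i+M$, the upper endpoints lie in $[i'-1,i'+2]$.

The intervals $[i,i+1]$ and $[i'-1,i'+2]$ of different clusters are disjoint, and each contains two long endpoints. Hence the number of crossings between different clusters is even. The remaining sites can be covered by short edges exactly when, in each cluster, both $i$ and the smaller upper endpoint are odd. Counting the signs of the two $\chi_e$ and the possible crossing, the options are as follows.
\[
\begin{array}{l|cccc}
\text{partners of }i,\ i+1&(i'+1,\,i')&(i'-1,\,i')&(i'-1,\,i'+2)&(i'+1,\,i'+2)\\ \hline
\text{allowed when $M$ is}&\text{even}&\text{odd}&\text{odd}&\text{odd}\\
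\text{sign}&-1&-1&+1&-1
\end{array}
\]
For either parity of $M$ the signs add up to $-1$.

In both ensembles, then, the diagrams are grouped by sets $\{i_1,\dots,i_j\}\subset I$ that are \emph{separated}, meaning that the corresponding clusters are not neighbours. Each group has at most $3^j$ diagrams, and their signs add up to $(-1)^j$.

\medskip
\emph{Comparison.} For $(i_1,\dots,i_j)\in I^j$, put $\tilde u_{2l-1}=\tilde u_{2l}=i_l+M/2$ and
\[
\widetilde F(\bt,\by)=b^d\,q(\bt,\by)\prod_{s=1}^de^{-M^2/8\tilde u_s}\,p_{\tilde u_s}(t_s).
\]
The density of $U_jQ$ is the sum of $\frac{(-1)^j}{j!}\widetilde F\prod_s\tilde\chi_s(\theta_s)$ over all such tuples and all assignments of $d$ distinct points. Here $(\tilde\chi_{2l-1},\tilde\chi_{2l})$ is $(e^{\ii\theta},e^{-\ii\theta})$ if $b=1$, and $(\cos\theta,\cos\theta)$ if $b=2$. Since $\rho_d\leq1$, Fact \ref{gamma}(iii) shows that $\widetilde F$ obeys a bound of the form \eqref{envelope}. So the argument for \eqref{fock} applies to these terms too.

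A tuple that is not separated has two entries whose difference is within $3$ of $0$ or $\pm M$. Such tuples are controlled by $[v\otimes v_2^{\otimes(j-2)}]$, where $v$ has four variables and satisfies the bounds \eqref{vc} with $c=4$. They contribute $o((1+\sigma)^j)$.

For a separated tuple and a diagram $D$ of its group, we claim that, uniformly in $\bt$,
\begin{equation}\label{claim}
\|F_D-\widetilde F\|_\bt=o(1)\,w(D)\prod_s\psi_{u_s}(t_s).
\end{equation}
If $|t_s-u_s|>\sqrt n(\log n)^{1/4}$ for some $s$, this follows from the factor $2$ in the exponent of \eqref{envelope}. Otherwise $t_s\sim u_s$ for all $s$. Since $|\alpha_s-\tilde u_s|\leq2$, Fact \ref{weights} gives
\[
a_s\,p_{\alpha_s}(t_s)\sim e^{-M^2/8\tilde u_s}p_{\tilde u_s}(t_s).
\]
Moreover $Z(\bt)\to b^{-d}$ by \eqref{rho}. There is no free edge, so $f_D$ is a probability density, and \eqref{sharp} gives $\|f_D\|_\bt^2\leq b^d+o(1)$. Hence
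\[
\|f_D-b^dq\|_\bt^2=\|f_D\|_\bt^2-2b^d+b^{2d}\rho_d(\bt)=o(1),
\]
which proves \eqref{claim}. Summing \eqref{claim} as in \eqref{fock} gives an error $o(1)\,|[v_2^{\otimes j}]|=o(\sigma^j)$.
\end{proof}

\subsection{The limit profile}\label{profile}

\begin{theorem}[Cutoff for high powers]\label{main}
In the complex and in the quaternionic Ginibre ensemble, with $\sigma$ given by \eqref{sigma},
\[
\sup_{M\geq1}\Big|d_N(M)-\erf\Big(\frac\sigma{\sqrt8}\Big)\Big|\xrightarrow[N\to\infty]{}0.
\]
If $M$ satisfies \eqref{window}, then $\sigma\to\sigma_\infty=(2\pi b\,e^s)^{-1/4}$, so that $d_N(M)\to\erf\big((128\pi b\,e^s)^{-1/4}\big)$. In that case, under $Q$,
\[
\frac{\dd P}{\dd Q}\xrightarrow[N\to\infty]{d}\exp\Big(\sigma_\infty\zeta-\frac{\sigma_\infty^2}2\Big),
\]
where $\zeta$ is a standard real Gaussian.
\end{theorem}

\begin{proof}
By passing to subsequences, it is enough to treat sequences $M=M_N$ of the following three kinds.

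\medskip
\emph{First, suppose that $M^2>10\,n\log n$.} Then $\sigma\to0$. If $M>n$ we have $P=Q$. Otherwise \eqref{trivial}, \eqref{expo} and Lemma \ref{clusters} give $\|P-Q\|\leq e^{Can}-1$. This tends to zero since $a\leq n^{-5/4}$.

\medskip
\emph{Second, suppose that $M^2\leq10\,n\log n$ and $\sigma\to\sigma_\infty<\infty$.} Then \eqref{range} holds for large $N$. By Lemmas \ref{large}, \ref{tail} and \ref{fixed}, for each fixed $k$,
\[
\limsup_{N\to\infty}\ \E_Q\Big|\frac{\dd P}{\dd Q}-\sum_{j\leq k}U_j\Big|\leq C4^{-k}.
\]
By Lemma \ref{wick}, $U_1/\sigma$ converges in distribution to $\zeta$, and $j!\,U_j/\sigma^j-H_j(U_1/\sigma)\to0$ in $L^2(Q)$. So $\sum_{j\leq k}U_j$ is bounded in $L^2(Q)$ and converges in distribution to $\sum_{j\leq k}\sigma_\infty^jH_j(\zeta)/j!$.

As $k\to\infty$, the last sum converges in $L^2$ to $e^{\sigma_\infty\zeta-\sigma_\infty^2/2}$. This gives the limit law of $\dd P/\dd Q$, and also
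\[
d_N(M)\to\tfrac12\,\E\big|e^{\sigma_\infty\zeta-\sigma_\infty^2/2}-1\big|=\mathbb P\big(|\zeta|\leq\sigma_\infty/2\big)=\erf\big(\sigma_\infty/\sqrt8\big).
\]

\medskip
\emph{Third, suppose that $\sigma\to\infty$.} If $M^2<\frac15n\log n$, use \eqref{mult} to replace $M$ by a multiple whose square lies between $\frac15n\log n$ and $\frac45n\log n$. Then $\sigma$ still tends to infinity, so we may assume \eqref{range}.

Each monomial of $U_1^k$ involves at most $2k$ angles. Hence only diagrams of degree at most $2k$ contribute to $\E_PU_1^k$. For $k\leq2$, the large ones among them contribute at most $n^Ce^{-n^{0.45}}$, by \eqref{trivial} and the bound $|U_1|\leq Cn^2$. Lemmas \ref{wick} and \ref{fixed}, with the Cauchy--Schwarz inequality, now give
\begin{align*}
\E_PU_1&=\E_Q\,U_1(1+U_1)+o(\sigma^2)\sim\sigma^2,\\
\E_PU_1^2&=\E_Q\,U_1^2(1+U_1+U_2)+o(\sigma^4)\sim\sigma^4.
\end{align*}
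Thus $U_1/\sigma^2\to1$ in probability under $P$. Under $Q$ it tends to $0$, since $\E_QU_1^2\sim\sigma^2$. Therefore $d_N(M)\to1$.
\end{proof}

Proposition \ref{expansion} has an analogue for the other radial potentials considered in \cite{Dub2}. Our estimates use the gamma densities, and we have not determined the cutoff for those potentials.

\appendix
\section{Appendix -- Gamma densities}

For $|y|<x$, the product formula for the gamma function gives
\[
\Lambda(x,y):=\log\frac{\Gamma(x+y)\Gamma(x-y)}{\Gamma(x)^2}=-\sum_{k\geq0}\log\Big(1-\frac{y^2}{(x+k)^2}\Big).
\]
It follows that
\begin{align}
\Lambda(x,y)-\Lambda(x,y_0)&\geq(y^2-y_0^2)/x&&(0\leq y_0\leq y<x),\label{L1}\\
\Lambda(x,y)&=y^2/x+O(y^2/x^2+y^4/x^3)&&(x\geq1,\ |y|\leq x/2).\label{L2}
\end{align}

\begin{fact}\label{weights}
If $3\leq M\leq n$, every long edge satisfies $a_e\leq a^{r_e}e^{Cr_e}$. If $M^2\leq10\,n\log n$, then $a_e\sim e^{-M^2/8u_e}$ uniformly over the edges with $m_e=1$ and $u_e\geq n/2$.
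\end{fact}

\begin{proof}
In the complex case, $\log a_e=-\frac12\Lambda(u_e,m_eM/2)$. In the quaternionic case, the identity $\Gamma(\alpha)=\eta_{\alpha-1}\eta_\alpha$ gives
\[
\log a_e=\Lambda\big(x,\tfrac14\big)-\Lambda\big(x,\tfrac{j-i}4\big),\qquad x=\tfrac{i+j+2}4.
\]
In both cases \eqref{L1} yields $\log a_e\leq-(1-C/M)\,m_e^2M^2/8u_e$, which implies the first claim. The second follows from \eqref{L2}.
\end{proof}

\begin{fact}\label{gamma}
Let $\alpha$ exceed a large absolute constant, and let $t>0$.
\begin{enumerate}
\item[(i)] If $|\kappa-\alpha|\leq\alpha/2$, then $p_\alpha^2/p_\kappa=A\,p_{2\alpha-\kappa}$ for a number $A\leq e^{C(\kappa-\alpha)^2/\alpha}$.
\item[(ii)] The inequality $p_\kappa(t)\geq e^{-C(\kappa-\alpha)^2/\alpha}p_\alpha(t)$ holds either for all $\kappa\in[\alpha/2,\alpha]$ or for all $\kappa\in[\alpha,3\alpha/2]$.
\item[(iii)] As $\alpha\to\infty$, the function $x\mapsto\sqrt\alpha\,p_\alpha(\alpha+x\sqrt\alpha)$ converges locally uniformly to the standard Gaussian density. It is bounded by $Ce^{-6|x|}$.
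\item[(iv)] $\displaystyle\E\Big(1-\frac t{\gamma_\alpha}\Big)^2=\frac{(t-\alpha+2)^2+\alpha-2}{(\alpha-1)(\alpha-2)}$.
\end{enumerate}
\end{fact}

\begin{proof}
In (i) we have $\log A=\Lambda(\alpha,\alpha-\kappa)$, and \eqref{L2} applies. For (ii), the second derivative of $\kappa\mapsto\log p_\kappa(t)$ is at least $-C/\alpha$ on both intervals, so we choose the side on which its tangent at $\alpha$ does not go down. The convergence in (iii) is Stirling's formula, and the bound follows from it by log-concavity. For (iv), write $y^{-2}p_\alpha(y)=p_{\alpha-2}(y)/((\alpha-1)(\alpha-2))$.
\end{proof}

\end{document}
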